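# Stable autoencoder reduction of parametric ordinary differential equations: a spectral law for the latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder with $2a+1$ latent variables can represent exactly the solutions of an ordinary differential equation (ODE) with $a-1$ parameters. We ask how many variables are needed if the reduced ODE must also contract at a prescribed rate and retain the timestep bound of the full model. For analytic problems in the basin of an exponentially stable equilibrium, we determine the worst-case answer up to absolute constants. It depends only on $a$ and on the Jacobian eigenvalues at the equilibrium: one tiles the stability region by cells of unit hyperbolic size and counts the eigenvalues, at most $a$ per cell. For linear systems this dimension is attained by a linear encoder, and nonlinear encoders can improve it only by a constant factor. Standard discretizations of diffusion, transport and damped waves with $N$ unknowns require, respectively, the order of $a\log(2N/a)$, $\sqrt{aN}$ and $N$ latent variables.

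## 1 Introduction

Large systems of ODEs, often obtained by discretizing a partial differential equation in space, must be solved for many values of their parameters in design and in uncertainty quantification. Autoencoders reduce this cost by replacing the state with a few latent variables, which are advanced in time and then decoded. The gain depends both on the number of latent variables and on the stability of their equation.

The first aspect is well understood. A compact solution set of dimension $a$ can be encoded without loss in $\mathbb R^{2a+1}$ [1, 2]. For semialgebraic sets, a linear encoder and a Lipschitz decoder suffice [4]. Topological restrictions on the encoding of dynamics are studied in [3].

The second aspect is examined by Ballini, Gambarini, Fumagalli, Formaggia, Scotti and Zunino [1, Sections 5.4 and 5.5] on the model problem $\dot u_N=\Lambda u_N$. They show that an exact linear autoencoder retains the timestep bound of the Forward Euler (FE) scheme. A curved solution set requires a nonlinear decoder, and their global analysis then assumes that the reduced equation is dissipative, a property they propose to promote by a penalty in the loss. In their test, the resulting timestep bound is about five times smaller than that of the full model. This raises the question addressed here: *for a given system, how large must the latent space be for an exact and equally stable reduced model to exist?*

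Other works enforce stability at a latent dimension chosen in advance, by modifying a linear projection [5] or by parametrizing contracting latent fields [6, 7]. The closest quantitative tool is the low-rank theory of Lyapunov equations [8, 9]. For symmetric $\Lambda$ with condition number $\kappa$, it can be used to enlarge a linear encoder of distortion $D$ into a dissipative one, at the cost of a factor of order $\log(2\kappa)\log(2D)$. This estimate depends on the geometry of the solution set through $D$, and it provides no lower bound.

We prove matching upper and lower bounds that involve only $a$ and the spectrum. They hold for each system separately, with no assumption of symmetry, normality or diagonalizability. Several ingredients are classical. The rescaling in Section 3.1 adapts the idea of logarithmic limit sets [10, 11], the moment estimate in Section 3.2 is in the spirit of Turán's power sum method [12], and the lower bound ends with the trace–rank inequality, as in [13]. To our knowledge, the resulting law is new.

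Section 2 states the problem and the main theorem. Section 3 constructs the encoders, and Section 4 turns them into reduced models. The lower bound, including a version for trained networks, is proved in Section 5. Three discretized equations are analyzed in Section 6.

## 2 Problem setup

We consider the $N$-ODE

$$\dot u_N=F_N(u_N),\qquad u_N(0)=u_{N0}(\mu),\qquad \mu\in\mathcal P\subset\mathbb R^{a-1},\quad a\ge2 .$$

The field $F_N$ is real analytic, $F_N(0)=0$, and the eigenvalues of $\Lambda=J_{F_N}(0)$ have negative real part. The case $F_N(u)=\Lambda u$ is the *model problem*.

A family of initial data is *admissible* if $\mathcal P$ is a finite union of compact boxes, $u_{N0}$ is analytic near $\mathcal P$, and $u_{N0}(\mathcal P)$ lies in the basin of attraction of $0$. For a fixed $0<T<\infty$, its solution set is

$$\mathcal M=\{u_N(t;\mu):0\le t\le T,\ \mu\in\mathcal P\}\cup\{0\}.$$

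Norms are Euclidean. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

**Definition 1 (Exact reduction).** An exact reduction of size $n$ consists of an encoder $\Psi'\in\mathcal C^1(\mathbb R^N,\mathbb R^n)$, a Lipschitz decoder $\Psi:\mathbb R^n\to\mathbb R^N$ and a Lipschitz field $F_n$ on $\mathbb R^n$ such that

$$\Psi(\Psi'(u))=u,\qquad F_n(\Psi'(u))=J_{\Psi'}(u)F_N(u)\qquad\text{for all }u\in\mathcal M .$$

The solutions of the $N$-ODE are then recovered by decoding those of the $n$-ODE $\dot u_n=F_n(u_n)$. We treat the decay rate and the timestep together, through a circle condition of the type introduced in [14].

**Definition 2 ($(\nu,h)$-stability).** Let $\nu\in\mathbb R$, $h\ge0$ and $\nu h<2$. The field $F_n$, and the reduction, are $(\nu,h)$-stable if

$$\big\langle \delta F+\nu\,\delta z,\ \delta z+\tfrac h2\,\delta F\big\rangle\le0 \tag{1}$$

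for all $z,z'\in\mathbb R^n$, where $\delta z=z-z'$ and $\delta F=F_n(z)-F_n(z')$.

For $h=0$, this says that the one-sided Lipschitz constant of $F_n$ is at most $-\nu$. For $h>0$, completing the square shows that (1) is equivalent to

$$\Big\|\delta F+\Big(\frac1h+\frac\nu2\Big)\delta z\Big\|\le\Big(\frac1h-\frac\nu2\Big)\|\delta z\|. \tag{2}$$

This implies the same one-sided bound, and also

$$\|\delta z+\Delta t\,\delta F\|\le\max\{1-\nu\Delta t,\ 2\Delta t/h-1\}\,\|\delta z\| .$$

Thus, if $\nu>0$, FE is a contraction of the whole latent space for every $0<\Delta t<h$. The reconstructed numerical solution then tends to zero from any latent state.

Let $\mathcal D_{\nu,h}\subset\mathbb C$ be the half-plane $\operatorname{Re}\lambda<-\nu$ if $h=0$, and the open disc with diameter $(-2/h,-\nu)$ if $h>0$. We assume throughout that it contains the spectrum of $\Lambda$. For small $\nu>0$, this allows every $h$ below the absolute stability threshold of FE for $\Lambda$. The matrix

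$$B=-(\Lambda+\nu I)\big(I+\tfrac h2\Lambda\big)^{-1} \tag{3}$$

then has its spectrum in the open right half-plane.

**Definition 3 (Capped eigenvalue count).** We tile the right half-plane by the *cells*

$$Q_{k,l}=\{\beta:\ 2^k\le\operatorname{Re}\beta<2^{k+1},\ \ l2^k\le\operatorname{Im}\beta<(l+1)2^k\},\qquad k,l\in\mathbb Z .$$

If $m_Q$ is the number of eigenvalues of $B$ in $Q$, with algebraic multiplicity, we set

$$K_d(B)=\sum_Q\min\{d,m_Q\}.$$

Note that $\min\{d,N\}\le K_d\le N$, and that $K_d\le K_{d'}\le(d'/d)K_d$ for $d\le d'$.

**Theorem 1 (Spectral law).** *Let $F_N,a,T,\nu,h$ be as above.*

1. *Every admissible family has a $(\nu,h)$-stable exact reduction of size $n\le CK_a(B)$. For the model problem, the encoder can be linear, with $F_n=J_{\Psi'}\Lambda\Psi$ on all of $\mathbb R^n$.*
2. *There is an admissible family for which every $(\nu,h)$-stable exact reduction has size $n\ge cK_a(B)$.*

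### 2.1 Detailed outline

- After a linear change of coordinates, all differences of points of $\mathcal M$ are nearly sparse and $B$ is nearly diagonal (**Proposition 1**). This removes the geometry of $\mathcal M$ from the problem.
- On $d$-sparse vectors, a cluster of arbitrarily many eigenvalues costs only $Cd$ latent variables (**Proposition 3**).
- These facts give part 1, for the model problem (**Theorem 3**) and for nonlinear systems (**Theorem 4**).
- Conversely, stability forces the encoded images of suitable invariant subspaces to have small overlap (**Proposition 5**). This gives part 2 (**Theorem 5**).

## 3 Construction of linear encoders

In this section, $B$ is any complex $N\times N$ matrix with spectrum in the open right half-plane. We denote by $\Sigma_d$ the set of complex vectors with at most $d$ nonzero entries.

**Definition 4 (Adapted matrix).** A complex matrix $E$ is *adapted* to $(B,S)$, where $S\subset\mathbb C^N$, if there is $\gamma>0$ such that

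$$\operatorname{Re}\langle EBv,Ev\rangle\ge\gamma\|v\|^2\qquad\text{for all }v\in S .$$

We call a set *definable* if it belongs to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [15]. This class contains the semialgebraic sets, the graph of the real exponential, and the graphs of analytic maps restricted to compact boxes. It is closed under Boolean operations, products, projections and closure. We use the following facts [16, Chapters 3 and 4], where dimension always means real dimension.

- Definable maps do not increase dimension, and dimensions add under products.
- If $X$ is definable and nonempty, then $\dim(\overline X\setminus X)<\dim X$.
- A definable subset of $\mathbb R^d$ of dimension less than $d$ has measure zero.

In particular, $\mathcal M$ is definable and $\dim\mathcal M\le a$.

### 3.1 Reduction to sparse vectors

**Proposition 1 (Sparsification).** *Let $S\subset\mathbb C^N$ be definable with $\dim S<d$, and let $B_0$ be the diagonal matrix of the eigenvalues of $B$. If some matrix with $n$ rows is adapted to $(B_0,\Sigma_d)$, then some matrix with $n$ rows is adapted to $(B,S)$.*

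*Proof.* By Schur's theorem, we may assume that $B$ is upper triangular with diagonal $B_0$. For each index set $J=\{j_0<\dots<j_d\}$, define

$$A_J=\Big\{\big(\log|v_{j_l}/v_{j_0}|\big)_{l=1}^d:\ v\in S,\ v_j\ne0\text{ for all }j\in J\Big\}\subset\mathbb R^d .$$

This set is definable, of dimension less than $d$.

Let $A_J^\infty$ be the set of limits of sequences $s_kx_k$ with $x_k\in A_J$ and $s_k\to0^+$. The set $X=\{(sx,s):x\in A_J,\ s>0\}$ has dimension at most $d$, and $A_J^\infty\times\{0\}\subset\overline X\setminus X$. Hence $A_J^\infty$ has measure zero in $\mathbb R^d$. We can therefore choose $\theta_1<\dots<\theta_N$ such that

$$(\theta_{j_0}-\theta_{j_l})_{l=1}^d\notin A_J^\infty\qquad\text{for every }J. \tag{4}$$

Put $D_R=\operatorname{diag}(e^{R\theta_j})$. The ordering of the $\theta_j$ gives $D_RBD_R^{-1}\to B_0$ as $R\to\infty$.

Suppose that $R_k\to\infty$, $v^k\in S\setminus\{0\}$ and $D_{R_k}v^k/\|D_{R_k}v^k\|\to x$. We claim that $x\in\Sigma_d$. Otherwise $x$ has no zero entry on some $J$, and then

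$$\log|v^k_{j_l}/v^k_{j_0}|+R_k(\theta_{j_l}-\theta_{j_0})=O(1),\qquad l=1,\dots,d .$$

Dividing by $R_k$ contradicts (4).

Now let $E_0$ be adapted to $(B_0,\Sigma_d)$ with constant $\gamma$. For all large $R$,

$$\operatorname{Re}\langle E_0D_RBv,E_0D_Rv\rangle\ge\tfrac\gamma2\|D_Rv\|^2\qquad\text{for all }v\in S .$$

Indeed, a sequence of violations would give, after normalization and passage to a subsequence, a unit vector $x\in\Sigma_d$ with $\operatorname{Re}\langle E_0B_0x,E_0x\rangle\le\gamma/2$. Since $D_R$ is invertible, $E=E_0D_R$ is adapted to $(B,S)$. ∎

### 3.2 A single cluster of eigenvalues

We encode a cluster by weighted moments. The next estimate shows that $2k$ of them control all the others on a vector with $k$ nonzero entries.

**Proposition 2 (Decay of moments).** *Let $\zeta_1,\dots,\zeta_k$ be distinct points of the closed unit disc, let $x\in\mathbb C^k$, and put $t_i=\sum_jx_j(\zeta_j/9)^i$. Then*

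$$|t_L|\le\tfrac19\,3^{-(L-2k)}\max_{0\le i<k}|t_i|\qquad\text{for }L\ge2k. \tag{5}$$

*Proof.* Write the polynomial interpolating $\zeta^L$ at the $k$ nodes in Newton's form. The divided difference of order $i$ is a sum of $\binom Li$ monomials in the nodes, so its modulus is at most $\binom Li$. The coefficients of the Newton basis polynomial of degree $i$ have $\ell^1$ norm at most $2^i$. The coefficients of the interpolant therefore have $\ell^1$ norm at most $\sum_i\binom Li2^i\le3^L$.

Evaluating at the nodes and summing with weights $x_j$ gives

$$9^L|t_L|\le3^L\,9^{k-1}\max_{i<k}|t_i|,$$

which is (5). ∎

**Proposition 3 (Cost of a cluster).** *Let $B_0=\beta I+\rho Z$, where $Z=\operatorname{diag}(\zeta_j)$, $|\zeta_j|\le1$ and $0<20\rho<\operatorname{Re}\beta$. For every $d\ge1$, some matrix with at most $Cd$ rows is adapted to $(B_0,\Sigma_d)$.*

*Proof.* **Step 1: moments.** Assume first that no value occurs more than $d$ times among the $\zeta_j$. Give each index a label $\ell(j)\in\{1,\dots,d\}$ so that equal nodes have different labels, and define

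$$(Hx)_{\ell,i}=\sum_{j:\ \ell(j)=\ell}x_j(\zeta_j/9)^i,\qquad 1\le\ell\le d,\quad 0\le i<2d .$$

By the Vandermonde determinant, $Hx\ne0$ for nonzero $x\in\Sigma_d$. Replacing $x$ by $Zx$ shifts the moments by one place and multiplies them by $9$. Applying (5) with $L=2d$ to each label, we get

$$\|HZx\|^2\le81\big(1+\tfrac1{81}\big)\|Hx\|^2\le100\|Hx\|^2\qquad\text{for }x\in\Sigma_d. \tag{6}$$

**Step 2: compression.** The matrix $H$ has $2d^2$ rows. To reduce this number we use the matrix deviation inequality [17, Theorem 9.1.1]. It states that, if $\Gamma$ is a real standard Gaussian matrix with $p$ rows, $g$ is a standard Gaussian vector and $Y$ is a bounded set, then

$$\mathbb E\sup_{y\in Y}\big|\|\Gamma y\|-\sqrt p\,\|y\|\big|\le C\,\mathbb E\sup_{y\in Y}|\langle g,y\rangle| .$$

We take $Y=\{\operatorname{Re}t:t\in H\Sigma_d,\ \|t\|=1\}$. This set also contains the corresponding imaginary parts.

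Let $t=Hx$ be a unit vector, where $x\in\Sigma_d$ has $k_\ell$ nonzero entries with label $\ell$. Associate with the pattern $k=(k_\ell)$ the weights

$$\alpha^k_{\ell,i}=\min\{1,\,2^{-(i-2k_\ell)}\}.$$

They satisfy $\sum(\alpha^k_{\ell,i})^2\le4d$, and (5) gives $\sum|t_{\ell,i}/\alpha^k_{\ell,i}|^2\le2$. Thus $|\langle g,\operatorname{Re}t\rangle|\le\sqrt2\,\|\alpha^kg\|$, where the product is entrywise.

There are at most $\binom{2d}d\le4^d$ patterns, and for each of them

$$\mathbb E\exp\big(\|\alpha^kg\|^2/4\big)=\prod_{\ell,i}\big(1-(\alpha^k_{\ell,i})^2/2\big)^{-1/2}\le e^{2d}.$$

By Jensen's inequality, $\mathbb E\max_k\|\alpha^kg\|^2\le4\log(4^de^{2d})\le14d$. The right-hand side of the deviation inequality is therefore at most $C\sqrt d$.

Take $p$ to be a large constant multiple of $d$, choose a suitable realization of $\Gamma$, and divide it by $\sqrt p$. Treating real and imaginary parts separately, we obtain

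$$\tfrac23\|t\|\le\|\Gamma t\|\le\tfrac43\|t\|\qquad\text{for }t\in H\Sigma_d .$$

Set $E=\Gamma H$. Since $Z\Sigma_d\subset\Sigma_d$, estimate (6) yields $\|EZx\|\le20\|Ex\|$ on $\Sigma_d$. Hence

$$\operatorname{Re}\langle EB_0x,Ex\rangle\ge(\operatorname{Re}\beta-20\rho)\|Ex\|^2>0$$

for nonzero $x\in\Sigma_d$. By compactness, $E$ is adapted.

**Step 3: arbitrary multiplicities.** Let $V$ be the block matrix acting on each eigenspace of $B_0$ by a Vandermonde matrix with $d$ rows and distinct nodes. Then $\|Vx\|/\|x\|$ has a positive lower bound on $\Sigma_d\setminus\{0\}$. Moreover, $VB_0=B_1V$, where $B_1$ is diagonal and has the same distinct eigenvalues as $B_0$, each repeated $d$ times.

Steps 1 and 2, with $2d+1$ in place of $d$, give a matrix with at most $Cd$ rows adapted to $(B_1,\Sigma_{2d+1})$. The set $V\Sigma_d$ is semialgebraic, of dimension at most $2d$. Proposition 1 therefore gives a matrix $E_1$ of the same size adapted to $(B_1,V\Sigma_d)$. Then $E_1V$ is adapted to $(B_0,\Sigma_d)$. ∎

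### 3.3 The whole spectrum

**Theorem 2 (Adapted encoders).** *If $S\subset\mathbb C^N$ is definable and $\dim S<d$, some matrix with at most $CK_d(B)$ rows is adapted to $(B,S)$.*

*Proof.* By Proposition 1, it suffices to treat $(B_0,\Sigma_d)$. We use a block diagonal matrix. On a cell with $m_Q\le d$ we take the identity, which has $m_Q$ rows.

Any other cell, of side $2^k$, is divided into $15^2$ equal squares. Each lies in a disc with centre $\beta$ and radius $\rho=2^k/(15\sqrt2)$, so that $20\rho<2^k\le\operatorname{Re}\beta$. Applying Proposition 3 to each square uses at most $Cd$ rows for the cell.

Every block of a $d$-sparse vector is $d$-sparse, so adding the inequalities for the blocks proves the claim. ∎

## 4 Stable reduction of the ODE

### 4.1 Preliminary properties

From now on, $B$ is given by (3). Let $Y\subset\mathbb C^N$ be definable, and apply Theorem 2 to $S=(I+\frac h2\Lambda)(Y-Y)$. We obtain a matrix $E$ with at most $CK_{2\dim Y+1}(B)$ rows, and $\gamma>0$, such that

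$$\operatorname{Re}\big\langle E(\Lambda+\nu I)w,\ E(I+\tfrac h2\Lambda)w\big\rangle\le-\gamma\|w\|^2\qquad\text{for }w\in Y-Y. \tag{7}$$

Expanding the left-hand side and dropping the term $\frac h2\|E\Lambda w\|^2\ge0$ shows that it is at least $-L\|Ew\|\|w\|$, for some $L>0$ independent of $w$. Hence

$$\|Ew\|\ge(\gamma/L)\|w\|\qquad\text{for }w\in Y-Y. \tag{8}$$

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. We also recall Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Proposition 4 (Extension of the latent field).** *Let $F$ be a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$. Suppose that, on this subset, the left-hand side of (1) is at most $-\gamma\|\delta z\|^2$ for some $\gamma>0$. Then $F$ has a Lipschitz $(\nu,h)$-stable extension to $\mathbb R^n$.*

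*Proof.* If $h>0$, apply Kirszbraun's theorem to $F+(\frac1h+\frac\nu2)\mathrm{Id}$ and use (2).

If $h=0$, the map $G=\mathrm{Id}+\tau(F+\nu\,\mathrm{Id})$ is $1$-Lipschitz for small $\tau>0$. Extend $G$ and recover $F$ from the same formula. The Cauchy–Schwarz inequality gives $\langle\delta G-\delta z,\delta z\rangle\le0$, which is (1). ∎

### 4.2 Linear encoder – nonlinear decoder

**Theorem 3 (Model problem).** *Let $F_N(u)=\Lambda u$, and let $\mathcal M\subset\mathbb R^N$ be any definable set of dimension at most $a$ containing $0$. There is a $(\nu,h)$-stable exact reduction of size $n\le CK_a(B)$ whose encoder is a matrix $E$ and whose field is $F_n=E\Lambda\Psi$ on all of $\mathbb R^n$.*

*Proof.* Take $E$ from Section 4.1 with $Y=\mathcal M$, and use its real range $E(\mathbb R^N)$ as latent space. By (8), the inverse of $E|_{\mathcal M}$ is Lipschitz. Let $\Psi_0$ be a Lipschitz extension of it.

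By (7) and (8), the map $Eu\mapsto E\Lambda u$ on $E(\mathcal M)$ satisfies the assumptions of Proposition 4. Let $F_n$ be the resulting extension. Since $\Lambda$ is invertible, $E\Lambda$ is onto and has a linear right inverse $W$. Set

$$\Psi=\Psi_0+W(F_n-E\Lambda\Psi_0).$$

Then $\Psi$ is Lipschitz, agrees with $\Psi_0$ on $E(\mathcal M)$, and satisfies $E\Lambda\Psi=F_n$ everywhere. ∎

**Observation 1.** If the spectrum of $\Lambda$ is real, the entries of $e^{t\Lambda}$ are definable functions on $[0,\infty)$, so Theorem 3 also covers $T=\infty$. For any spectrum and finite $T$, it covers an analytic source term $b(\mu)$ as well. The latent field becomes $F_n+Eb(\mu)$, which does not affect (1).

**Observation 2 (An explicit bound).** Suppose that the eigenvalues of $\Lambda$ are simple and lie in $[-\kappa\lambda_0,-\lambda_0]$. Choose $\nu=\lambda_0/2$ and $h=2(1-\eta)/(\kappa\lambda_0)$, with $0<\eta<1$. The spectrum of $B$ lies in $[\lambda_0/2,\kappa\lambda_0/\eta]$, which we cover by intervals with endpoint ratio $e^{1/5}$.

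The centre $\beta$ and half-length $\rho$ of each interval satisfy $10\rho<\beta$. By (6), the real matrix $H$ with a single label is already adapted, and no compression is needed. With $d=2a+1$, we obtain

$$n\le(4a+2)\big(1+5\log(2\kappa/\eta)\big).$$

Thus the loss in the timestep bound can be made arbitrarily small, at a logarithmic cost in dimension.

### 4.3 Nonlinear encoder – nonlinear decoder

The spectrum of $\Lambda$ lies in an open half-plane that does not contain $0$, so the Poincaré–Dulac theorem applies [18, Section 5]. It provides a biholomorphism $\chi$ near $0\in\mathbb C^N$, with $\chi(0)=0$ and $J_\chi(0)=I$, and a polynomial field $f(\xi)=\Lambda\xi+O(\|\xi\|^2)$, such that

$$J_\chi F_N=f\circ\chi .$$

In a Jordan basis, $f$ contains only monomials $\xi^ke_j$ with $\lambda_j=\sum_lk_l\lambda_l$.

**Theorem 4 (Nonlinear systems).** *Every admissible family has a $(\nu,h)$-stable exact reduction of size $n\le CK_a(B)$, with a smooth encoder.*

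*Proof.* Let $A$ act as multiplication by $\operatorname{Re}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$ of $\Lambda$. Taking real parts in the resonance relations gives

$$f(e^{\tau A}\xi)=e^{\tau A}f(\xi).$$

Let $\Phi_t$ be the flow of $F_N$. Since $\mathcal M$ is a compact subset of the basin, $\Phi_{t_0}(\mathcal M)$ lies in the domain of $\chi$ for some $t_0$. The set

$$Y=\bigcup_{\tau\ge0}e^{\tau A}\chi(\Phi_{t_0}(\mathcal M))$$

is definable, because $A$ has real spectrum, and $\dim Y\le a+1$. Take $E$ satisfying (7) and (8) on $Y$. It has at most $CK_a(B)$ rows.

For $\xi,\xi'$ in a ball of radius $\varepsilon$ around $0$, and $w=\xi-\xi'$, we have $f(\xi)-f(\xi')=\Lambda w+O(\varepsilon\|w\|)$. If $\varepsilon$ is small and $\xi,\xi'\in Y$, inequality (7) therefore gives

$$\operatorname{Re}\big\langle E(f(\xi)-f(\xi'))+\nu Ew,\ Ew+\tfrac h2E(f(\xi)-f(\xi'))\big\rangle\le-\tfrac\gamma2\|w\|^2. \tag{9}$$

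Choose $\tau$ so large that $\Theta=e^{\tau A}\circ\chi\circ\Phi_{t_0}$ maps $\mathcal M$ into this ball. The map $\Theta$ is an injective immersion near the compact set $\mathcal M$, hence bi-Lipschitz on it. It also satisfies $J_\Theta F_N=f\circ\Theta$.

Let $\Psi'$ be a smooth map equal to $E\Theta$ near $\mathcal M$. By (8), it admits a Lipschitz decoder. On $\Psi'(\mathcal M)$, the required latent field is $E\xi\mapsto Ef(\xi)$. By (8), (9) and Proposition 4, it has a Lipschitz $(\nu,h)$-stable extension. ∎

Theorems 3 and 4 prove part 1 of Theorem 1. The $N$-ODE itself need not be dissipative in the Euclidean norm.

## 5 Lower bound on the latent dimension

### 5.1 A rank estimate

**Proposition 5 (Invariant subspaces with small overlap).** *For every $1\le r\le N$, there are $\Lambda$-invariant subspaces $V_1,\dots,V_J\subset\mathbb C^N$ of complex dimension $r$ with the following property. If $E\in\mathbb C^{n\times N}$ is injective and satisfies $\operatorname{Re}\langle EBv,Ev\rangle\ge0$ on every sum $V_j+V_k$, then $n\ge cK_r(B)$.*

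*Proof.* **Step 1: selection of the subspaces.** Keep $\min\{r,m_Q\}$ eigenvalues of $B$ from each cell, and call the resulting multiset $\mathcal R_1$. It has $K_r\ge r$ elements. Put $J=\lfloor K_r/r\rfloor$, so that $rJ\ge K_r/2$.

For $y>0$ and $\omega\in\mathbb R$, consider the box

$$\mathcal Q(y,\omega)=\{\beta:\ 0<\operatorname{Re}\beta\le y,\ |\operatorname{Im}\beta-\omega|\le y\}.$$

For $j=1,\dots,J$, choose a box $\mathcal Q(y_j,\omega_j)$ containing at least $r$ elements of $\mathcal R_j$, with $y_j$ minimal. Let $\sigma_j$ consist of $r$ of these elements, and set $\mathcal R_{j+1}=\mathcal R_j\setminus\sigma_j$. By Schur's theorem, there is a $\Lambda$-invariant subspace $V_j$ on which $B$ has spectrum $\sigma_j$.

**Step 2: a sum over the remaining eigenvalues.** Put $z_j=-y_j+\mathrm i\omega_j$. We claim that

$$\sum_{\beta\in\mathcal R_j}\operatorname{Re}\frac{y_j}{\beta-z_j}
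=\sum_{\beta\in\mathcal R_j}\frac{y_j(\operatorname{Re}\beta+y_j)}{(\operatorname{Re}\beta+y_j)^2+(\operatorname{Im}\beta-\omega_j)^2}\le Cr. \tag{10}$$

The points with $\operatorname{Re}\beta\le y_j/2$ are covered by the boxes $\mathcal Q(y_j/2,\omega_j+ly_j)$, $l\in\mathbb Z$. By minimality, each of these contains fewer than $r$ elements of $\mathcal R_j$. A point in the $l$-th box contributes at most $C/(1+l^2)$, so the total is at most $Cr$.

The other points lie in cells of side $2^k>y_j/4$, each containing at most $r$ elements of $\mathcal R_j$. For fixed $k$, number these cells by $l\in\mathbb Z$, starting from the one that meets the line $\operatorname{Im}\beta=\omega_j$. A point in the $l$-th cell contributes at most $Cy_j2^{-k}/(1+l^2)$. Summing over $l$ and $k$ proves (10).

**Step 3: positive matrices in the latent space.** Let $U_j=EV_j$, and let $\Pi_j$ be the orthogonal projection onto $U_j$. Define $A_j$ on $U_j$ by $A_jEv=EBv$ for $v\in V_j$. Its spectrum is $\sigma_j$, and $A_j+A_j^*\ge0$.

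Consequently, $X_j=y_j(A_j-z_j)^{-1}$ has norm at most $1$. Its eigenvalues have modulus at least $1/\sqrt5$, since $\sigma_j\subset\mathcal Q(y_j,\omega_j)$. Extend $G_j=X_jX_j^*$ by zero on $U_j^\perp$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues, so

$$0\le G_j\le\Pi_j,\qquad \operatorname{tr}G_j\ge r/5 .$$

**Step 4: overlap.** Fix $k\ge j$ and work in $U_j+U_k$. By assumption, the relation $AEv=EBv$, $v\in V_j+V_k$, defines an operator there with $A+A^*\ge0$. It restricts to $A_j$ on $U_j$ and to $A_k$ on $U_k$. Its resolvent $R=(A-z_j)^{-1}$ satisfies

$$R+R^*=R(A+A^*+2y_j)R^*\ge2y_jRR^* .$$

Therefore

$$G_j=y_j^2R\,\Pi_jR^*\le y_j^2RR^*\le\tfrac12y_j(R+R^*).$$

Since $U_k$ is invariant under $R$, we conclude that

$$\operatorname{tr}(G_kG_j)\le\operatorname{tr}(\Pi_kG_j)\le y_j\operatorname{Re}\operatorname{tr}(R|_{U_k})=\sum_{\beta\in\sigma_k}\operatorname{Re}\frac{y_j}{\beta-z_j}.$$

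The multisets $\sigma_k$, $k\ge j$, are disjoint parts of $\mathcal R_j$. By (10), the matrix $G=\sum_jG_j$ satisfies $\operatorname{tr}G^2\le CrJ$, while $\operatorname{tr}G\ge rJ/5$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives

$$n\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge c\,rJ\ge cK_r(B).\qquad∎$$

### 5.2 Exact autoencoders

Let $W_j=\{\operatorname{Re}v:v\in V_j\}$. This is a real $\Lambda$-invariant subspace of dimension at most $2r$. We say that $W_j$ is *tangent* to $\mathcal M$ if, for each $x\in W_j$, there are points $x_\varepsilon\in\mathcal M$ with $x_\varepsilon/\varepsilon\to x$ as $\varepsilon\to0^+$.

**Theorem 5 (Lower bound).** *If all the $W_j$ are tangent to $\mathcal M$, every exact reduction satisfying (1) on $\Psi'(\mathcal M)$ has size $n\ge cK_r(B)$. An admissible family with this tangency exists for some $r$ such that $K_r(B)\ge K_a(B)/4$.*

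*Proof.* Put $E=J_{\Psi'}(0)$. Let $w=x-x'$ with $x\in W_j$ and $x'\in W_k$. For the pair $\Psi'(x_\varepsilon),\Psi'(x'_\varepsilon)$, exactness and the continuity of $J_{\Psi'}$ give

$$\delta z/\varepsilon\to Ew,\qquad \delta F/\varepsilon\to E\Lambda w .$$

If $L_\Psi$ is the Lipschitz constant of the decoder, we deduce that $\|w\|\le L_\Psi\|Ew\|$. From (1) we get

$$\big\langle E(\Lambda+\nu I)w,\ E(I+\tfrac h2\Lambda)w\big\rangle\le0 .$$

The matrix $I+\frac h2\Lambda$ maps $W_j+W_k$ bijectively onto itself. Thus $E$ is injective and $\langle EBv,Ev\rangle\ge0$ on this space. Injectivity and the inequality for the real part pass to its complexification, which contains $V_j+V_k$. Proposition 5 proves the first assertion.

For the second, take

$$r=\min\big\{N,\ \max\{1,\lfloor(a-1)/2\rfloor\}\big\},$$

so that $K_a\le4K_r$. We build $\mathcal P$ from disjoint boxes. If $\dim W_j\le a-1$, we map one box affinely onto a neighbourhood of $0$ in $W_j$, small enough to lie in the basin.

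The only remaining case is $a=2$, with $W_j$ the invariant plane of a nonreal eigenvalue. The flow $e^{t\Lambda}$ rotates the directions of this plane. Hence there are finitely many lines through $0$ whose images for $0\le t\le T$ cover the plane. We map one parameter interval affinely onto a short segment around $0$ in each line. Tangency follows from $\Phi_t(\varepsilon x)/\varepsilon\to e^{t\Lambda}x$. ∎

This completes the proof of Theorem 1.

### 5.3 Approximation by neural networks

The obstruction persists when exactness holds only approximately, and only on a training set.

**Proposition 6 (Positive training error).** *Let $\mathcal M$ satisfy the tangency assumption of Theorem 5, and let $n$ be below the bound of that theorem. For every $L$, there is $\varepsilon>0$ such that no maps $\Psi',\Psi,F_n$ with latent dimension $n$ satisfy all of the following conditions.*

- *The field $F_n$ is $(\nu,h)$-stable.*
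- *The maps $\Psi'$, $J_{\Psi'}$ and $\Psi$ are $L$-Lipschitz.*
- *Both identities in Definition 1 hold with error at most $\varepsilon$ on a set that comes within $\varepsilon$ of every point of $\mathcal M$.*

*Proof.* Suppose that such maps exist for a sequence $\varepsilon\to0$. Translate the latent variables so that $\Psi'(0)=0$. By the Arzelà–Ascoli theorem, a subsequence of the encoders converges in $\mathcal C^1$ on compact sets.

For $u,u'\in\mathcal M$, the limit encoder satisfies $\|u-u'\|\le L\|\Psi'(u)-\Psi'(u')\|$. It also satisfies (1) with

$$\delta z=\Psi'(u)-\Psi'(u'),\qquad \delta F=J_{\Psi'}(u)F_N(u)-J_{\Psi'}(u')F_N(u').$$

These are the only properties used in the proof of Theorem 5, so we have a contradiction. ∎

## 6 Test cases

We evaluate the count analytically for three model problems on the unit interval, with $2\le a\le N$ and $h=0$. Unless stated otherwise, $\nu=0$, so that $B=-\Lambda$. Taking a positive $\nu$ up to half the slowest decay rate changes $K_a$ only by a bounded factor: the eigenvalues of one cell move to a bounded number of cells, and conversely.

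### 6.1 Test 1: diffusion

Let $\Lambda=(N+1)^2\operatorname{tridiag}(1,-2,1)$. The eigenvalues of $B$ are

$$\beta_j=4(N+1)^2\sin^2\frac{\pi j}{2(N+1)}\in[4j^2,\pi^2j^2],\qquad 1\le j\le N .$$

Those with $j\le a$ contribute at most $a$ to the count, and the others occupy at most $C\log(2N/a)$ cells. Conversely, the groups $8^la\le j<2\cdot8^la$, $l\ge0$, occupy disjoint sets of cells, and each complete group contributes at least $a$. Together with $K_a\ge a$, this gives

$$K_a\asymp a\log(2N/a).$$

### 6.2 Test 2: transport

Consider the periodic upwind scheme on $N+1$ nodes, restricted to vectors with zero mean. Up to conjugation, the eigenvalues of $B$ are

$$\beta_j=(N+1)\big(1-e^{-2\pi\mathrm ij/(N+1)}\big),\qquad 1\le j\le(N+1)/2 .$$

They satisfy $\operatorname{Re}\beta_j\asymp j^2/N$ and $|\beta_j-\beta_k|\asymp|j-k|$.

Each cell contains at most $Ca$ of the eigenvalues with $j\le\sqrt{aN}$, so these contribute the order of $\sqrt{aN}$. A range $q\le j<2q$ occupies at most $CN/q$ cells. Summing $CaN/q$ over dyadic ranges beyond $\sqrt{aN}$ gives at most $C\sqrt{aN}$. Hence

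$$K_a\asymp\sqrt{aN}.$$

### 6.3 Test 3: damped waves

Write $\ddot q+2\dot q=\Lambda_0q$ as a first-order system of size $N$, where $\Lambda_0$ is the matrix of Test 1 of size $N/2$. Its eigenvalues are $-1\pm\mathrm i\sqrt{\beta_j-1}$, where the $\beta_j$ are the eigenvalues of $-\Lambda_0$. Their imaginary parts are $O(N)$, and a fixed fraction of them are separated by at least a constant.

We now also allow growth in the latent space, by taking $\nu=-g$ with $0\le g\le N$. The eigenvalues of $B$ lie on the line $\operatorname{Re}\beta=1+g$ and occupy at most $CN/(1+g)$ cells. Each cell contains at most $C(1+g)$ of the separated ones. Therefore

$$K_a\asymp N\min\Big\{1,\frac a{1+g}\Big\}.$$

For $g=0$, a dissipative reduction may need a fixed fraction of all the unknowns. For $Ca\le n\le cN$, the best one-sided Lipschitz constant that can be guaranteed with $n$ latent variables is positive and of order $aN/n$, although every mode of the full model decays at rate one.

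**Remark 1.** Ordinary initial data attain these orders. In Test 1, take the grid values of

$$u_{N0}(x)=\sum_{l=1}^r\alpha_l\sin(\pi\omega_lx),\qquad \alpha_l\in[-1,1],\quad\omega_l\in[1,N],$$

so that $a=2r+1$. The solution set contains a neighbourhood of $0$ in the span of any $r$ eigenvectors, and Theorem 5 applies. In Test 2, use a sine and a cosine amplitude for each frequency and subtract the mean. In Test 3, use a displacement and a velocity amplitude. In both cases $a=3r+1$.

## 7 Conclusions

We have determined, up to absolute constants, the worst-case latent dimension of an exact reduction with a prescribed contraction rate and timestep bound. Representation alone requires at most $2a+1$ variables. With stability, the answer is the capped eigenvalue count $K_a(B)$, which ranges from $\min\{a,N\}$ to $N$. For the model problem of [1], a linear encoder with a nonlinear decoder attains this order. For the families of Theorem 5, networks with fewer latent variables and bounded Lipschitz constants cannot be both stable and arbitrarily accurate, whatever penalty is used in training.

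The result has limitations. It concerns contraction in an inner-product norm, and particular families may need far fewer variables than the worst one. The rescaling in Proposition 1 gives no useful bound on the Lipschitz constant of the decoder, so the trade-off between dimension and conditioning remains to be quantified. We have also not treated parameter-dependent Jacobians, or infinite time intervals with nonreal spectrum.
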